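\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cfrak}{\mathfrak{C}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piinit}{\pi_{\mathrm{init}}}
\newcommand{\ckl}{c_{\mathrm{KL}}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\alg}{\textsf{SPAC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Play with Adversarial Critic:\\
{\Large A Short Proof of the Suboptimality Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the guarantee of Ji, Kulkarni, Wang and Xie for \alg, an offline preference optimization method for language models. Their analysis rests on six lemmas about maximum likelihood and online learning, together with two imported results on likelihood ratios. We prove the same rate in about one page, with explicit constants, from Hoeffding's lemma, Markov's inequality and the concavity of the log-sigmoid function. The proof also accounts for the dependence of the iterates on the data. The printed statement needs two repairs, and we show by example that neither can be omitted: the curvature constant $\kappa$ should multiply the regularization weight instead of dividing it, and the coverage coefficient must be increased by a constant if the preferred responses serve as the baseline.
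\end{abstract}

\section{Introduction}

Language models are often aligned using a fixed set of pairwise comparisons. Such data cover few of the possible responses, so a useful guarantee should ask only that they cover one good policy. \citet{ji2024} state a guarantee of this kind for Self-Play with Adversarial Critic (\alg), in which a critic picks a pessimistic reward and an actor answers with an exponential-weights step. With $n$ comparisons, $T$ rounds and a policy class $\Pi$, their main theorem asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\subopt(\widehat\pi)\le O\left(\Cfrak\kappa\sqrt{\frac1n\log\frac{|\Pi|}{\delta}}+R\sqrt{\frac1n\log\frac{|\Pi|}{\delta}}+R\sqrt{\frac{\ckl}{T}}\right).
\end{equation}
Here $\Cfrak$ measures coverage, $R$ bounds the rewards, $\kappa$ is an inverse slope of the sigmoid, and $\ckl$ measures the quality of the initial policy.

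Their argument has two long parts. The statistical part goes from reward error to total variation by the mean value theorem, and from there to the empirical likelihood through an independent copy of the data and two lemmas of \citet{agarwal2020}. The optimization part uses a be-the-leader induction, Bregman divergences and local norms.

In this work, we show that all of these tools can be dropped. After the critic's optimality is used once, three terms remain. The first telescopes, the second is a centered average, and the third, suitably scaled and exponentiated, is a multiple of the square root of a likelihood ratio. Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We give a short proof of \eqref{eq:rate}, with the same $\Cfrak$ and $\kappa$ and with explicit constants. It yields a bound for every choice of the hyperparameters (Theorem~\ref{thm:main}).
\item The same proof handles the reuse of the data in all $T$ rounds, which the original argument leaves untreated, and it incurs no factor $\log T$.
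\item We show that the two places where our statement departs from the printed one are places where the printed one is false (Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection*{Related Work}

\paragraph{Offline RL.} Splitting suboptimality into an actor's regret and a pessimistic critic's error is the method of \citet{xie2021} and \citet{cheng2022}. \citet{ji2024} adapt it to preferences, and our decomposition is a regrouping of theirs.

\paragraph{Preference-based Reinforcement Learning.} \citet{liu2024} and \citet{cen2024} analyze likelihood objectives with a similar value penalty. Their offline methods solve a single optimization problem, so there is no sequence of iterates to control. \citet{kang2025} study an iterative method with a different penalty, and their statistical error contains a term growing as $\sqrt T$. \citet{ren2026} analyze a multi-step pessimistic actor-critic with preference feedback under density-ratio coverage. We know of no other proof of \eqref{eq:rate} for \alg.

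\paragraph{Exponential moments.} The individual tools below are known, and our contribution is the short route through them. The telescoping argument is the classical analysis of exponential weights \citep{freund1999,cesa2006}. Applying Markov's inequality to the square root of a likelihood ratio is standard \citep{barron1991,zhang2006}, and \citet{zhang2026} do so for preference data. Lemma~\ref{lem:midpoint} is the Bernoulli case of a fact about exponential families; see \citet{nielsen2011}, \citet[Lemma II.9]{brinda2018} and, for logistic regression, \citet{khribch2024}. Averaging exponential moments of dependent variables, as in Lemma~\ref{lem:select}, is a basic rule in the calculus of \citet{grunwald2023}. Drawing all samples in advance is a common device in bandit theory \citep{lattimore2020}.

\paragraph{Notation} We write $\sigma(z)=1/(1+e^{-z})$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only, and $0/0=0$.

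\section{Preliminaries}

\paragraph{Offline RL} Prompts $x$ have distribution $\rho$, and a policy $\pi$ answers with a response $y\sim\pi(\cdot|x)$. Put
\[
\ip{\pi}{g}:=\EE_{x\sim\rho,\,y\sim\pi(\cdot|x)}[g(x,y)],
\]
extended linearly to differences of policies. If $r^\star$ is the unknown reward and $\pi^\star$ is an optimal policy, then $\subopt(\pi):=\ip{\pi^\star-\pi}{r^\star}$.

\paragraph{Offline preference optimization} The dataset $\cD$ consists of $n$ i.i.d.\ comparisons. In the $j$th one, $x_j\sim\rho$, the responses $y_j^1,y_j^2$ are independent draws from $\piref(\cdot|x_j)$, and $y_j^1$ wins with probability $\sigma(r^\star(x_j,y_j^1)-r^\star(x_j,y_j^2))$ \citep{bradley1952}. Call the winner $y_j^w$ and the loser $y_j^l$. The logistic loss and the associated seminorm are
\[
\cE_\cD(f):=-\frac1n\sum_{j=1}^n\log\sigma\big(f(x_j,y_j^w)-f(x_j,y_j^l)\big),
\qquad
\|g\|^2:=\EE\Big[\big(g(x_1,y_1^1)-g(x_1,y_1^2)\big)^2\Big].
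\]

\section{Self-Play with Adversarial Critic (\alg)}\label{sec:alg}

The algorithm has a reward class $\cF$ and hyperparameters $\lambda,\eta$, and it starts from $\pi_1=\piinit$. In round $t<T$ it draws fresh responses $y_j^t\sim\pi_t(\cdot|x_j)$ and computes
\begin{align}
&f_t\in\arg\min_{f\in\cF}\ \cL_t(f,\pi_t)+\lambda\cE_\cD(f),
&&\cL_t(f,\pi_t):=\frac1n\sum_{j=1}^n\big(f(x_j,y_j^t)-f(x_j,y_j')\big),\label{eq:critic}\\
&\pi_{t+1}(y|x)=\frac{\pi_t(y|x)\,e^{f_t(x,y)/\eta}}{Z_t(x)},
&&Z_t(x):=\EE_{y\sim\pi_t(\cdot|x)}\big[e^{f_t(x,y)/\eta}\big].\label{eq:actor}
\end{align}
Its output $\widehat\pi$ is the uniform mixture of $\pi_1,\dots,\pi_T$.

We regard the baseline response $y_j'$ as part of the $j$th i.i.d.\ sample. \citet{ji2024} define it as a draw from $\piref(\cdot|x_j)$, for example $y_j^1$, and their proof treats it as one. We call this the \emph{reference baseline}. They also allow $y_j'=y_j^w$, as in their Algorithm~2, or $y_j'=y_j^l$. We call these \emph{labeled baselines}.

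The substitution $f=\eta\log(\pi/\pi_t)$ of \citet{rafailov2023} turns \eqref{eq:critic}--\eqref{eq:actor} into one minimization over a finite policy class $\Pi$. Following \citet{ji2024}, we treat the two forms as the same algorithm. Thus $r^\star$ is a candidate critic in every round, the iterates $\pi_1,\dots,\pi_T$ lie in $\Pi$, and $\log|\cF|=O(\log|\Pi|)$. The last convention reflects that two policies determine a reward up to a function of $x$, which affects neither the objective nor the update. We take $|\Pi|\ge2$.

\section{Theoretical Guarantees of \alg}

The two assumptions are those of \citet{ji2024}, written in our notation.

\begin{assumption}[Realizable, bounded reward]\label{as:reward}
The class $\cF$ is finite, contains $r^\star$, and consists of functions with values in $[-R,R]$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:coverage}
$\displaystyle\Cfrak:=\max_{f\in\cF}\frac{|\ip{\pi^\star-\piref}{f-r^\star}|}{\|f-r^\star\|}<\infty$.
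\end{assumption}

We also keep their constants
\[
\ckl:=\EE_{x\sim\rho}\big[D_{\mathrm{KL}}(\pi^\star(\cdot|x)\,\|\,\piinit(\cdot|x))\big],
\qquad
\kappa:=\frac1{\inf_{|z|\le R}\sigma'(z)}=2+2\cosh R .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reward} and~\ref{as:coverage} hold. Set $C=\Cfrak$ for the reference baseline and $C=\Cfrak+\frac12$ for a labeled baseline. Fix $\delta\in(0,1)$ and put $L=\log(2|\cF||\Pi|/\delta)$. For any $\lambda,\eta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\subopt(\widehat\pi)\le\frac{2C^2\kappa^2}{\lambda}+\frac{2\lambda L}{n}+6R\sqrt{\frac Ln}+\frac{\eta\,\ckl}{T}+\frac{R^2}{2\eta}.
\end{equation}
In particular, $\lambda=C\kappa\sqrt{n/L}$ and $\eta=R\sqrt{T/(2\ckl)}$ give
\begin{equation}\label{eq:tuned}
\subopt(\widehat\pi)\le4C\kappa\sqrt{\frac Ln}+6R\sqrt{\frac Ln}+R\sqrt{\frac{2\ckl}{T}}.
\end{equation}
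\end{theorem}

Since $L=\Theta(\log(|\Pi|/\delta))$, this is \eqref{eq:rate} for the reference baseline. It is also \eqref{eq:rate} for a labeled baseline whenever $\Cfrak=\Omega(1)$. Changing $\lambda$ and $\eta$ by constant factors changes the bound by a constant factor.

\paragraph{Proof sketch} Write $g_t=f_t-r^\star$, and let $\mu$ be the policy that generates the baseline. The critic's objective is no larger at $f_t$ than at $r^\star$, which gives
\begin{align*}
\subopt(\pi_t)\le\ip{\pi^\star-\pi_t}{f_t}
&+\Big[\ip{\pi_t-\mu}{g_t}-\cL_t(g_t,\pi_t)\Big]\\
&+\Big[\ip{\mu-\pi^\star}{g_t}-\lambda\big(\cE_\cD(f_t)-\cE_\cD(r^\star)\big)\Big].
\end{align*}
Hoeffding's lemma makes the first term telescope, and it bounds the exponential moments of the second. For the third, concavity of $\log\sigma$ supplies a gain quadratic in $\|g_t\|$, while coverage limits the loss to $C\|g_t\|$. The complete proof is in Appendix~\ref{app:proof}.

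\paragraph{Connections to the original statement} \citet{ji2024} prescribe $\lambda=\Theta(\Cfrak\kappa^{-1}\sqrt{n/L})$, which is smaller than our choice by a factor $\kappa^2$. The difference arises in step (i) of their proof, where the likelihood gap $\cE_\cD(f_t)-\cE_\cD(r^\star)$ lacks a factor $\kappa^2$. At their $\lambda$, inequality \eqref{eq:general} with $C=\Cfrak$ gives \eqref{eq:rate} with $\kappa^3$ in place of $\kappa$. Their tuning is therefore valid if the hidden constants may depend on $R$. With absolute constants it is not. A second issue is that the winner of a comparison is not distributed as $\piref$, which matters when $\Cfrak$ is close to zero.

\begin{proposition}\label{prop:counter}
In each of the following cases there is a sequence of instances, satisfying Assumptions~\ref{as:reward} and~\ref{as:coverage}, along which the right side of \eqref{eq:rate} with $\delta=\frac12$ tends to zero, while the iteration \eqref{eq:critic}--\eqref{eq:actor}, for any $\eta$, has $\subopt(\widehat\pi)\ge\frac14$ with probability tending to one:
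\begin{enumerate}[label=(\alph*)]
\item either kind of baseline, $\Cfrak=5/\sqrt2$, and any $\lambda=O(\Cfrak\kappa^{-1}\sqrt n)$;
\item the baseline $y_j'=y_j^w$, $\Cfrak=0$, and $\lambda$ proportional to $\Cfrak$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:counter}. They play no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

In this work, we derived the guarantee for \alg\ from one telescoping sum and two exponential moments. The proof uses the critic only through its comparison with $r^\star$, so exact minimization is unnecessary. It never uses the optimality of $\pi^\star$, so the bound holds against any fixed comparator, with $\Cfrak$ and $\ckl$ computed for that comparator.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

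\bibitem[Barron and Cover(1991)]{barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.

\bibitem[Bradley and Terry(1952)]{bradley1952}
R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. \emph{Biometrika} 39, 1952.

\bibitem[Brinda and Klusowski(2018)]{brinda2018}
W.~D. Brinda and J.~M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2018.

\bibitem[Cen et~al.(2024)]{cen2024}
S.~Cen, J.~Mei, K.~Goshvadi, H.~Dai, T.~Yang, S.~Yang, D.~Schuurmans, Y.~Chi and B.~Dai. Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320, 2024.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

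\bibitem[Cheng et~al.(2022)]{cheng2022}
C.-A. Cheng, T.~Xie, N.~Jiang and A.~Agarwal. Adversarially trained actor critic for offline reinforcement learning. \emph{ICML}, 2022.

\bibitem[Freund and Schapire(1999)]{freund1999}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29, 1999.

\bibitem[Gr\"unwald et~al.(2023)]{grunwald2023}
P.~D. Gr\"unwald, M.~F. P\'erez-Ortiz and Z.~Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[Ji et~al.(2024)]{ji2024}
X.~Ji, S.~Kulkarni, M.~Wang and T.~Xie. Self-play with adversarial critic: Provable and scalable offline alignment for language models. arXiv:2406.04274, 2024.

\bibitem[Kang and Oh(2025)]{kang2025}
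H.~Kang and M.~Oh. Adversarial policy optimization for offline preference-based reinforcement learning. \emph{ICLR}, 2025. arXiv:2503.05306.

\bibitem[Khribch and Alquier(2024)]{khribch2024}
E.~M. Khribch and P.~Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539, 2024.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu et~al.(2024)]{liu2024}
Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet and Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436, 2024.

\bibitem[Nielsen and Boltz(2011)]{nielsen2011}
F.~Nielsen and S.~Boltz. The Burbea--Rao and Bhattacharyya centroids. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem[Rafailov et~al.(2023)]{rafailov2023}
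R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem[Ren and Xie(2026)]{ren2026}
X.~Ren and T.~Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

\bibitem[Xie et~al.(2021)]{xie2021}
T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.

\bibitem[Zhang et~al.(2026)]{zhang2026}
W.~Zhang, W.~Zhou, H.~Cai and Z.~Qi. Towards bridging the gap between offline and iterative alignment via preference distillation. arXiv:2609.06893, 2026.

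\end{thebibliography}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Supporting Lemmas}

The first lemma is the only result that we quote.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $X$ takes values in an interval of length $\ell$, then $\EE e^{s(X-\EE X)}\le e^{s^2\ell^2/8}$ for every real $s$.
\end{lemma}

\begin{lemma}\label{lem:select}
Let $s>0$, and let $X_{t,k}$, for $1\le t\le T$ and $1\le k\le N$, be arbitrarily dependent random variables with $\EE e^{sX_{t,k}}\le e^{sb}$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\max_kX_{t,k}\le b+\frac1s\log\frac N\delta .
\]
\end{lemma}

\begin{proof}
Call the left side $M$. By convexity, $e^{sM}\le\frac1T\sum_{t,k}e^{sX_{t,k}}$, so $\EE e^{sM}\le Ne^{sb}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:midpoint}
For $a,b\in[-2R,2R]$,
\[
\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}\le1-\frac{(a-b)^2}{16\kappa^2}.
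\]
\end{lemma}

\begin{proof}
For $|z|\le2R$ we have $(\log\sigma)''(z)=-(2\cosh\frac z2)^{-2}\le-\kappa^{-2}$. Strong concavity at the midpoint $m=(a+b)/2$ gives
\[
\sqrt{\sigma(\pm a)\sigma(\pm b)}\le\sigma(\pm m)\,e^{-u},\qquad u:=\frac{(a-b)^2}{8\kappa^2}.
\]
Add the two inequalities and use $\sigma(m)+\sigma(-m)=1$. Since $\kappa\ge4+R^2\ge4R$, we have $u\le1$, and hence $e^{-u}\le1-u/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Given $\cD$, draw in advance independent responses $y_j^{t,\pi}\sim\pi(\cdot|x_j)$ for all $j\le n$, $t\le T$ and $\pi\in\Pi$, and let round $t$ read those with $\pi=\pi_t$. This does not change the law of the algorithm, and it defines $\cL_t(\cdot,\pi)$ for every fixed $\pi\in\Pi$. Set $f_T:=r^\star$ and define $\pi_{T+1}$ by \eqref{eq:actor}. Let $\mu(\cdot|x)$ be the law of $y_j'$ given $x_j=x$. For $f\in\cF$, write $g=f-r^\star$ and
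\[
A_t(f,\pi):=\ip{\pi-\mu}{g}-\cL_t(g,\pi),
\qquad
B(f):=\ip{\mu-\pi^\star}{g}-\lambda\big(\cE_\cD(f)-\cE_\cD(r^\star)\big).
\]
Comparing $f_t$ with $r^\star$ in \eqref{eq:critic} shows that $\cL_t(f_t-r^\star,\pi_t)+\lambda(\cE_\cD(f_t)-\cE_\cD(r^\star))\le0$. Therefore
\begin{equation}\label{eq:decomp}
\subopt(\pi_t)=\ip{\pi^\star-\pi_t}{f_t}+\ip{\pi_t-\pi^\star}{f_t-r^\star}
\le\ip{\pi^\star-\pi_t}{f_t}+A_t(f_t,\pi_t)+B(f_t).
\end{equation}

\emph{The first term.} Lemma~\ref{lem:hoeffding} gives $\eta\log Z_t(x)\le\EE_{y\sim\pi_t(\cdot|x)}[f_t(x,y)]+R^2/(2\eta)$. As $f_t=\eta\log(\pi_{t+1}/\pi_t)+\eta\log Z_t$, it follows that
\[
\ip{\pi^\star-\pi_t}{f_t}\le\eta\,\ip{\pi^\star}{\log(\pi_{t+1}/\pi_t)}+\frac{R^2}{2\eta}.
\]
The logarithms telescope, and $\ip{\pi^\star}{\log(\pi_{T+1}/\pi_1)}\le\ckl$ because $D_{\mathrm{KL}}(\pi^\star\|\pi_{T+1})\ge0$. Hence
\begin{equation}\label{eq:first}
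\frac1T\sum_{t=1}^T\ip{\pi^\star-\pi_t}{f_t}\le\frac{\eta\,\ckl}{T}+\frac{R^2}{2\eta}.
\end{equation}

\emph{The second term.} For fixed $t,f,\pi$, the quantity $\cL_t(g,\pi)$ is an average of $n$ i.i.d.\ variables in $[-4R,4R]$ with mean $\ip{\pi-\mu}{g}$. So $\EE e^{sA_t(f,\pi)}\le e^{8s^2R^2/n}$ by Lemma~\ref{lem:hoeffding}. Apply Lemma~\ref{lem:select} over $\cF\times\Pi$ with $s=\sqrt{nL}/(2R)$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:second}
\frac1T\sum_{t=1}^TA_t(f_t,\pi_t)\le\frac{8sR^2}{n}+\frac Ls=6R\sqrt{\frac Ln}.
\end{equation}

\emph{The third term.} Fix $f$. We have $\ip{\mu-\pi^\star}{g}\le C\|g\|$. For the reference baseline this is Assumption~\ref{as:coverage}. For a labeled one, $g(x_j,y_j')$ differs from the average of $g(x_j,y_j^1)$ and $g(x_j,y_j^2)$ by half their distance, which adds $\ip{\mu-\piref}{g}\le\frac12\|g\|$.

Let $a=r^\star(x_1,y_1^1)-r^\star(x_1,y_1^2)$ and $b=f(x_1,y_1^1)-f(x_1,y_1^2)$, so that $\EE(a-b)^2=\|g\|^2$. Using independence of the samples, summing over the two outcomes of a comparison, and applying Lemma~\ref{lem:midpoint}, we get
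\[
\EE\,e^{-\frac n2(\cE_\cD(f)-\cE_\cD(r^\star))}
=\Big(\EE\Big[\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}\Big]\Big)^n
\le e^{-n\|g\|^2/(16\kappa^2)}.
\]
With $s=n/(2\lambda)$, this yields
\[
\frac1s\log\EE e^{sB(f)}\le C\|g\|-\frac{\lambda\|g\|^2}{8\kappa^2}\le\frac{2C^2\kappa^2}{\lambda}.
\]
By Lemma~\ref{lem:select} over $\cF$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:third}
\max_{f\in\cF}B(f)\le\frac{2C^2\kappa^2}{\lambda}+\frac{2\lambda L}{n}.
\end{equation}

Averaging \eqref{eq:decomp} over $t$ and inserting \eqref{eq:first}--\eqref{eq:third} proves \eqref{eq:general}, and \eqref{eq:tuned} follows by substitution. The degenerate tunings are covered as well: if $C=\lambda=0$ then $B\le0$ surely, and if $\ckl=0$ and $\eta=\infty$ then every $\pi_t$ equals $\pi^\star$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

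\begin{proof}
Take one prompt, three responses, $\piref=(\frac12,\frac12,0)$, $\piinit=(\frac15,\frac15,\frac35)$ and $T=n$. Let $\cF=\{r^\star,f\}$ be as follows:
\[
\begin{array}{c|ccc|l}
& r^\star & f & g=f-r^\star & \text{limit}\\\hline
\text{(a)} & (-R,\,R-2,\,R) & (-R,\,R-3,\,R-3) & (0,-1,-3) & R\to\infty,\ n=\lceil\kappa^4\rceil\\
\text{(b)} & (-2,\,0,\,1) & (-3,\,1,\,1) & (-1,1,0) & R=3,\ n\to\infty
\end{array}
\]
Let $\Pi$ consist of the policies proportional to $\piinit\,e^{(ir^\star+kf)/\eta}$ for integers $0\le i,k\le T$, so that $\log|\Pi|=O(\log n)$. The third response is optimal and $\ckl=\log\frac53$. The coverage coefficient is $5/\sqrt2$ in (a) and $0$ in (b). In both cases the right side of \eqref{eq:rate} tends to zero.

Let $p_t$ be the policy reached from $\piinit$ by $t-1$ updates with $f$. Since $f(1)\le f(2)=f(3)$, it has the form $(u,\frac14(1-u),\frac34(1-u))$ with $u\le\frac15$. In particular $\subopt(p_t)\ge\frac14$. With $\mu$ and $\cL_t$ as in Appendix~\ref{app:proof}, we claim that, far enough along either sequence,
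\begin{equation}\label{eq:stuck}
\ip{p_t-\mu}{g}\le-\tfrac18\ \text{ for all }t,
\qquad
\lambda\big(\cE_\cD(f)-\cE_\cD(r^\star)\big)<\tfrac1{16}\ \text{ surely}.
\end{equation}

In (a), $\ip{p_t}{g}=-\frac52(1-u)\le-2$ and $\ip{\mu}{g}\ge-1$. A comparison costs $f$ more than $r^\star$ only when response 2 beats response 1, and then the loss of $f$ is $-\log\sigma(2R-3)\le e^{3-2R}$. Since $\lambda=O(\kappa)=O(e^R)$, we have $\lambda e^{3-2R}\to0$.

In (b), $\ip{p_t}{g}\le\frac14$, while $\ip{\mu}{g}=\frac12(\sigma(2)-\sigma(-2))>\frac38$ and $\lambda=0$. This proves \eqref{eq:stuck}.

The policies $p_t$ are deterministic and $|g|\le3$. By Lemma~\ref{lem:hoeffding}, Markov's inequality and a union bound, $\cL_t(g,p_t)\le-\frac1{16}$ holds for all $t\le T$ with probability at least $1-ne^{-\Omega(n)}$. On this event the critic strictly prefers $f$ to $r^\star$ whenever $\pi_t=p_t$. By induction $\pi_t=p_t$ for all $t\le T$, and so $\subopt(\widehat\pi)\ge\frac14$.
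\end{proof}

\end{document}
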